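# A SHORT MULTIPLIER-FREE CONVERGENCE PROOF FOR A DISTRIBUTED NONCONVEX QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the consensus theorem of Zhao and Liu for their continuous-time distributed quadratic programming algorithm. The theorem states that all agents converge to the unique optimal solution if the problem is feasible, the graph is connected and undirected, and $2Q+C^TC+L$ is positive definite, where $Q$, $C$ and $L$ are the objective, constraint and coupling matrices. After one change of variables, the result follows from three elementary properties of the projection. The proof uses neither the invariance principle nor the existence of Lagrange multipliers, which can fail under these hypotheses. It also shows that the residual of the equality and consensus constraints is $o(t^{-1/2})$. If multipliers do exist, positive semi-definiteness of the same matrix suffices for convergence to an optimal solution.

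**Keywords:** Nonconvex quadratic programming, multi-agent network, consensus, projection, constraint qualification

## 1 Introduction

Distributed optimization asks a network of agents, each holding part of the data, to agree on a solution of a common problem. Discrete-time methods for constrained problems are studied in [2], and continuous-time methods in [3, 4]. In [1], Zhao and Liu consider quadratic objectives that need not be convex. Their main result, [1, Theorem 4], guarantees consensus at the optimum when $2Q+C^TC+L$ is positive definite.

The only proof of this theorem known to us is the original one. It takes a Karush-Kuhn-Tucker (KKT) point, builds a Lyapunov function around it, splits the derivative into three parts, estimates each part, and applies LaSalle's invariance principle. The first step requires a constraint qualification, which the theorem does not assume. Example 1 below satisfies all the hypotheses and has no KKT point.

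Several earlier works are close to the present argument. In [5], a proximal primal-dual flow is shown to converge for convex problems that have a saddle point. Up to a rescaling of time, our system (5) has the form of that flow. In [6, 7], the squared velocity is used, following Krasovskii, in Lyapunov functions for saddle-point dynamics. In [8, Theorem 3.5] and the work cited there, the discrete Uzawa and augmented Lagrangian methods with exact primal minimization are shown to converge without multipliers, using the monotonicity of the dual value. Convexification by a quadratic penalty is classical [9]. We borrow these ideas, but no result of these papers is assumed.

This paper proves the theorem as stated, for arbitrary closed convex constraint sets and arbitrary initial states. Moving half of the penalty term into the dual variable turns the hypothesis into strong convexity. We then show that the speed of the trajectory decreases, that it is square integrable, and that these two facts force convergence.

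Section 2 states the problem. Sections 3.1 and 3.2 describe the algorithm and complete the proof. The remaining material is not needed for that proof: Section 3.3 treats the semi-definite case, Section 4 gives two examples, and Section 5 concludes.

## 2 Distributed Optimization and Convex Reformulation

### 2.1 Problem Formulation

The problem of [1] is

$$
\text{minimize } \sum_{i=1}^m f_i(y)\quad\text{subject to}\quad C_iy=d_i,\ \ y\in\Omega_i\quad(i=1,\dots,m). \tag{1}
$$

Here $y\in\mathbb R^n$, $f_i(y)=\frac12y^TQ_iy+q_i^Ty$ with $Q_i$ symmetric, and each $\Omega_i$ is closed and convex. We assume throughout that (1) is feasible.

Agent $i$ holds an estimate $y^i\in\mathbb R^n$, and $x=(y^1;\dots;y^m)$ is the stacked vector. Put

$$
f(x)=\sum_i f_i(y^i),\quad Q=\operatorname{blkdiag}\{Q_i\},\quad C=\operatorname{blkdiag}\{C_i\},\quad d=(d_1;\dots;d_m),\quad \Omega=\prod_i\Omega_i .
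$$

The agents communicate over a connected undirected graph with Laplacian $L_m$, and $L=L_m\otimes I_n$.

### 2.2 Equivalent Optimization Problem

Define

$$
A=\begin{pmatrix}C\\ L^{1/2}\end{pmatrix},\qquad b=\begin{pmatrix}d\\0\end{pmatrix},\qquad F(x)=f(x)+\tfrac14\|Ax-b\|^2 .
$$

The Hessian of $F$ is

$$
M=\tfrac12\,(2Q+C^TC+L). \tag{2}
$$

Since $L^{1/2}x=0$ means $y^1=\dots=y^m$ (Appendix A), and $F=f$ when $Ax=b$, problem (1) is equivalent to

$$
\text{minimize } F(x)\quad\text{subject to}\quad Ax=b,\ \ x\in\Omega. \tag{3}
$$

If $M$ is positive definite, then $F$ is strictly convex and coercive. In that case (3) has a unique solution $x^*=(y^*;\dots;y^*)$, and $y^*$ is the unique solution of (1).

## 3 Continuous-time Distributed Algorithm and Consensus Analysis

### 3.1 Model Description

Let $\phi$ be the projection onto $\Omega$. The algorithm, system (9) of [1], is

$$
\begin{cases}
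\dot x=2\big[-x+\phi\big(x-\nabla f(x)-C^T(v+Cx-d)-L(x+w)\big)\big],\\
\dot v=Cx-d,\\
\dot w=x.
\end{cases}\tag{4}
$$

Its right-hand side is globally Lipschitz, so every initial state has a unique $C^1$ solution on $[0,\infty)$.

**Lemma 1** *Along a solution of (4), set*

$$
\lambda=\begin{pmatrix}v\\L^{1/2}w\end{pmatrix}+\tfrac12(Ax-b),\qquad p=\phi\big(x-\nabla F(x)-A^T\lambda\big),\qquad r=p-x .
$$

*Then*

$$
\dot x=2r,\qquad \dot\lambda=Ap-b. \tag{5}
$$

**Proof** We have $\nabla F(x)+A^T\lambda=\nabla f(x)+C^Tv+Lw+A^T(Ax-b)$ and $A^T(Ax-b)=C^T(Cx-d)+Lx$. Thus $p$ is the projection that appears in (4), and $\dot x=2r$. Consequently $\dot\lambda=(Ax-b)+Ar=Ap-b$. $\square$

### 3.2 Consensus Analysis for Indefinite $Q$

**Theorem 2** ([1, Theorem 4]) *Suppose that (1) is feasible, the graph is connected and undirected, and $2Q+C^TC+L$ is positive definite. Then, from every initial state of (4), each $y^i(t)$ converges to the unique optimal solution $y^*$ of (1).*

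**Proof** Let $\mu>0$ be the least eigenvalue of $M$, and let $B=M-I$. The vector removed by the projection is

$$
\nu=-r-\nabla F(x)-A^T\lambda .
$$

Since $\nabla F(p)=\nabla F(x)+Mr$, we have

$$
\nabla F(p)+A^T\lambda=Br-\nu. \tag{6}
$$

The functions $p,r,\nu,\dot\lambda$ are locally Lipschitz in $t$, so they can be differentiated almost everywhere and recovered by integration. By (5), $\dot p=2r+\dot r$ and $\ddot\lambda=A\dot p$.

The projection inequality (Appendix B) says that $\nu^T(\xi-p)\le0$ for all $\xi\in\Omega$. It has three consequences, the first two for almost every $t$:

$$
\text{(a) }\ \dot\nu^T\dot p\ge0,\qquad\text{(b) }\ \nu^T\dot p=0,\qquad\text{(c) }\ \nu^T(x^*-p)\le0 .
$$

For (a), divide $(\nu(\tau)-\nu(t))^T(p(\tau)-p(t))\ge0$ by $(\tau-t)^2$ and let $\tau\to t$. For (b), note that $\tau\mapsto\nu(t)^Tp(\tau)$ is maximal at $\tau=t$. For (c), take $\xi=x^*$.

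*Step 1: the speed decreases.* Since $-\dot\nu=\dot r+2Mr+A^T\dot\lambda$, property (a) reads

$$
(\dot r+2Mr)^T(2r+\dot r)+\dot\lambda^T\ddot\lambda\le0 .
$$

In terms of $H=r^T(I+M)r+\frac12\|\dot\lambda\|^2\ge0$, this is

$$
\dot H\le-\|\dot r\|^2-4r^TMr. \tag{7}
$$

Hence $H$ is nonincreasing, $r$ is bounded, and $r,\dot r\in L^2(0,\infty)$.

*Step 2: the speed is square integrable.* Consider the Lagrangian value

$$
\ell=F(p)+\lambda^T(Ap-b)=F(p)+\lambda^T\dot\lambda .
$$

By (6) and (b),

$$
\dot\ell=\|\dot\lambda\|^2+(Br)^T(2r+\dot r). \tag{8}
$$

Next, expand the quadratic function $\xi\mapsto F(\xi)+\lambda^T(A\xi-b)$ about $p$ and evaluate it at $x^*$. By (6) and (c),

$$
F(x^*)\ \ge\ \ell+(Br)^T(x^*-p)+\frac\mu2\|x^*-p\|^2\ \ge\ \ell-\frac{\|Br\|^2}{2\mu}. \tag{9}
$$

By Step 1, it follows that $\ell$ is bounded above, and that the last term of (8) is integrable. Integrating (8) gives $\dot\lambda\in L^2(0,\infty)$. Therefore $H$ is integrable.

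*Step 3: convergence.* As $H$ is nonincreasing and integrable,

$$
tH(t)\le2\int_{t/2}^tH(\tau)\,d\tau\to0 .
$$

So $r$ and $\dot\lambda=Ap-b$ are $o(t^{-1/2})$. Then $\lambda=o(t^{1/2})$ and $\lambda^T\dot\lambda\to0$, and (9) yields

$$
F(p)=\ell-\lambda^T\dot\lambda\le F(x^*)+o(1).
$$

Since $F$ is coercive, $p$ is bounded. Every cluster point of $p$ lies in $\Omega$, satisfies $Ap=b$, and has value at most $F(x^*)$, so it equals $x^*$. Thus $x=p-r\to x^*$. $\square$

**Remark 3.1** Under the same hypotheses, Step 3 also gives $Ax-b=\dot\lambda-Ar=o(t^{-1/2})$. This bounds both the residuals $C_iy^i-d_i$ and the disagreements $y^i-y^j$.

**Remark 3.2** Two devices in the proof are standard. Property (b) is the chain rule of [10] for an indicator function. The passage from a monotone integrable quantity to a little-$o$ rate is used, in discrete form, in [11].

### 3.3 Consensus Analysis When Multipliers Exist

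A *KKT point* is an equilibrium $(\bar x,\bar\lambda)$ of (5), that is, a solution of

$$
A\bar x=b,\qquad \bar x=\phi\big(\bar x-\nabla F(\bar x)-A^T\bar\lambda\big).
$$

The multipliers $(\bar v,\bar w)$ used in [1] give such a point, with $\bar\lambda=(\bar v;L^{1/2}\bar w)$. If one grants their existence, as [1] does, Theorem 2 reduces to the single inequality (10) below, and the matrix condition can be relaxed.

**Theorem 3** *Suppose that a KKT point exists, the graph is connected and undirected, and $2Q+C^TC+L$ is positive semi-definite. Then, from every initial state of (4), the $y^i(t)$ converge to a common optimal solution of (1).*

**Proof** Take any KKT point, and put $e=x-\bar x$ and $\bar\nu=-\nabla F(\bar x)-A^T\bar\lambda$. By Appendix B, $(\bar\nu-\nu)^T(p-\bar x)\le0$, that is,

$$
(r+Me)^T(e+r)+(\lambda-\bar\lambda)^T\dot\lambda\le0 .
$$

Since $\dot e=2r$, the function $W=\frac14e^T(I+M)e+\frac12\|\lambda-\bar\lambda\|^2$ satisfies

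$$
\dot W\le-\|r\|^2-e^TMe. \tag{10}
$$

If $M$ is positive definite, then $e,\dot e\in L^2$, so $e\to0$.

In general, (10) shows that $(x,\lambda)$ is bounded, hence so is $\ell$, and that $r\in L^2$. The derivations of (7) and (8) did not use definiteness. They give in turn $\dot r\in L^2$ and $\dot\lambda\in L^2$. So $H$ is nonincreasing and integrable, and $H\to0$. Every cluster point of $(x,\lambda)$ is therefore a KKT point.

Following Opial's argument [12], choose such a cluster point as $(\bar x,\bar\lambda)$. Then $W$ is nonincreasing and tends to zero along a sequence, so $x\to\bar x$.

Finally, $\bar x$ solves (3). Indeed, convexity gives $F(\xi)-F(\bar x)\ge-\bar\nu^T(\xi-\bar x)\ge0$ for every feasible $\xi$. $\square$

**Remark 3.3** When a KKT point exists, Theorem 3 includes the case of positive semi-definite $Q$ stated in [1, Theorem 5]. The function $2W$ is the Lyapunov function of [1] with a square completed, and $H$ is the quadratic form of $W$ evaluated at the velocity $(\dot x,\dot\lambda)$.

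## 4 Illustrative Examples

**Example 1** *(Theorem 2 applies, but there is no KKT point.)* On any connected undirected graph, give every agent the data

$$
Q_i=\begin{pmatrix}1&0\\0&-\frac14\end{pmatrix},\quad q_i=\begin{pmatrix}1\\0\end{pmatrix},\quad C_i=(0\ \ 1),\quad d_i=0,\quad \Omega_i=\{y:y_1^2+(y_2-1)^2\le1\}.
$$

The objective is nonconvex, and the origin is the only feasible point. Since $2Q_i+C_i^TC_i=\operatorname{diag}\{2,\frac12\}$, Theorem 2 gives $y^i(t)\to0$.

At a KKT point, each block of $\nabla F(0)+A^T\bar\lambda$ would be orthogonal to the tangent line of the disc at the origin, and so would have first coordinate zero. But these first coordinates sum to $m$, because the blocks of a vector in the range of $L^{1/2}$ sum to zero. Hence no KKT point exists.

**Example 2** *(The KKT assumption cannot be dropped from Theorem 3, even if $Q=0$.)* Take one agent with $f(x)=x_3$, the constraint $x_2=0$, and the self-dual cone

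$$
\Omega=\{x\in\mathbb R^3:\ x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}.
$$

Every point $(a,0,0)$ with $a\ge0$ is optimal. We omit the zero rows of $A$, so that $\lambda$ is a scalar. The projection inequality and self-duality give

$$
-\nu=\big(r_1,\ r_2+\tfrac12x_2+\lambda,\ 1+r_3\big)\in\Omega .
$$

By (7), $r$ and $\dot\lambda$ are bounded. Suppose that $x$ is bounded too. Then the middle entry is at most $\kappa(1+t)$ for some $\kappa>0$, and

$$
\kappa(1+t)\,\dot x_1\ge(1+r_3)^2\ge1+\dot x_3 .
$$

Divide by $1+t$ and integrate. The integral of $\dot x_3/(1+t)$ stays bounded, by integration by parts. Hence $\kappa x_1(t)\ge\log(1+t)-O(1)$, a contradiction. So $x(t)$ is unbounded for every initial state.

## 5 Conclusion

For feasible problems on connected undirected graphs with $2Q+C^TC+L$ positive definite, convergence of the Zhao-Liu algorithm was derived from the three relations (7), (8) and (9). No multipliers or invariance principle were needed. When the matrix is only positive semi-definite, convergence was proved assuming a KKT point, and an example showed that it can fail without one.

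## Appendix

### A. Graph Theory

For edge weights $a_{ij}=a_{ji}\ge0$, the Laplacian satisfies

$$
x^TLx=\tfrac12\sum_{i,j}a_{ij}\|y^i-y^j\|^2 .
$$

Thus $L$ is positive semi-definite and has a symmetric square root. On a connected graph, $L^{1/2}x=0$ holds exactly when all the $y^i$ are equal.

### B. Projection Operator

Let $p=\phi(\omega)$ be the point of $\Omega$ nearest to $\omega$, and let $\nu=\omega-p$. For $\xi\in\Omega$, the function $\theta\mapsto\|\nu-\theta(\xi-p)\|^2$ on $[0,1]$ is minimal at $0$. Hence

$$
\nu^T(\xi-p)\le0 .
$$

Adding this inequality for two points $\omega,\omega'$ gives $(\nu-\nu')^T(p-p')\ge0$. In particular, $\|p-p'\|\le\|\omega-\omega'\|$.
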